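\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ths}{\theta_{\rm sm}}
\newcommand{\thr}{\theta_{\rm reg}}

\title{Coordinate Descent with Infinitely Many Coordinates Can Converge Slower than $O(1/k)$ on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Stochastic coordinate descent and its proximal variant reduce the expected objective gap of a convex problem at the rate $o(1/k)$ when the sampling probabilities are bounded away from zero. We ask what remains of this result with infinitely many coordinates, where no such bound is possible. If the weighted initial distance to a solution is finite, the answer depends on the ratio $\kappa$ of the global Lipschitz constant to the coordinatewise constants that set the step lengths. The rate is $o(1/k)$ if $\kappa<2$. It is $O(1/k)$, but not always $o(1/k)$, if $\kappa=2$. It can be polynomially slower for every $\kappa>2$. For large $\kappa$, the best guaranteed exponent is $(1+o(1))/\log_2\kappa$ on smooth problems and has exact order $\kappa^{-1/3}$ on regularized problems. Without a global Lipschitz constant, the smooth method still converges to the optimal value, whereas the proximal method can stall under nonnegativity constraints.
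\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:F}
\min_x\ F(x)\coloneqq f(x)+\sum_i\psi_i(x_i),
\end{equation}
where $x$ ranges over the sequence space $\ell^2$ or $\ell^1$, $f$ is convex and Fr\'echet differentiable, and each $\psi_i:\mathbb R\to[0,\infty]$ is closed, proper, and convex. We call the problem \emph{smooth} if every $\psi_i$ vanishes. We assume that a solution $\bar x$ exists, and that the coordinates are scaled so that
\begin{equation}\label{eq:coord}
f(x+he_i)\le f(x)+h\nabla_if(x)+\tfrac12h^2\quad\text{for all $x$, $i$, and $h\in\mathbb R$.}
\end{equation}
Stochastic (proximal) coordinate descent starts from a point $x^0$ with $F(x^0)<\infty$, draws independent indices $i_k$ with probabilities $p_i>0$, and sets
\begin{equation}\label{eq:cd}
x^{k+1}=x^k+d^k_{i_k}e_{i_k},\qquad
d_i^k\coloneqq\arg\min_d\ g_i^kd+\tfrac12d^2+\psi_i(x_i^k+d),
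\end{equation}
where $g^k\coloneqq\nabla f(x^k)$. Each step decreases $F$ by at least $\frac12(d^k_{i_k})^2$. We write $\Delta_k\coloneqq\E F(x^k)-F(\bar x)$, and $\E_k$ for expectation over $i_k$ alone.

For finitely many coordinates, Lee and Wright \cite{LW} proved that
\begin{equation}\label{eq:LW}
\sum_{k=0}^\infty\Delta_k\le\sum_i\frac{(x_i^0-\bar x_i)^2}{2p_i}+\frac{\Delta_0}{p_{\min}},
\qquad p_{\min}\coloneqq\inf_ip_i.
\end{equation}
A nonnegative, nonincreasing, summable sequence is $o(1/k)$ \cite[Lemma~1]{LW}, so $\Delta_k=o(1/k)$. Their theorems on full-gradient methods hold in any inner-product space, and they single out coordinate descent as the exception. In infinite dimensions $p_{\min}=0$, and \eqref{eq:LW} says nothing. Yet the method is well defined and visits every coordinate infinitely often. Does it converge, and does it keep its rate?

To state the answer, we translate $\bar x$ to the origin, move the linear term $\langle\nabla f(\bar x),x\rangle$ from $f$ into the $\psi_i$, and subtract constants. This does not change the steps, and by the optimality of $\bar x$ it gives
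\[
\bar x=0,\qquad f\ge f(0)=0,\qquad\psi_i\ge\psi_i(0)=0.
\]
We keep this normalization throughout, and measure the initial distance by
\[
R\coloneqq R(x^0),\qquad R(x)\coloneqq\sum_i\frac1{p_i}\Big(\tfrac12x_i^2+\psi_i(x_i)\Big).
\]
For smooth problems, $R$ is the first term on the right of \eqref{eq:LW}. It is finite whenever $x^0$ differs from $\bar x$ in finitely many coordinates. The hypothesis $R<\infty$ is natural, since $\sum_k\Delta_k=R$ for $F=\frac12\|\cdot\|^2$. Jensen's inequality and \eqref{eq:coord} give $f(x)\le\sum_ip_if(x_ie_i/p_i)\le\sum_ix_i^2/(2p_i)$, so $\Delta_0\le R$. Also, $|g_i^k|$ and $|d_i^k|$ never exceed $\sqrt{2\Delta_0}$, which makes the expectations below finite.

We say that a problem \emph{has constant $\kappa\ge1$} if it is posed on $\ell^2$ and $\nabla f$ is $\kappa$-Lipschitz there. Before scaling, an $L$-Lipschitz gradient and a common step length $1/\bar L$ correspond to $\kappa=L/\bar L$. For such problems we use the standard inequalities \cite[Theorem~18.15]{BC}
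\begin{equation}\label{eq:smooth}
\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2\kappa}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\kappa2\|y-x\|^2.
\end{equation}
They imply $\|\nabla f(x)\|^2\le2\kappa f(x)$ and $\|\nabla f(x)\|^2\le\kappa\langle\nabla f(x),x\rangle$.

The factor $1/p_{\min}$ arises because one step in a rarely sampled coordinate can greatly increase the weighted distance. We avoid it by adding the sampling noise of those coordinates to the comparison point. The following lemma bounds the cost of doing so.

\begin{lemma}\label{lem:noise}
For a set $I$ of coordinates, define
\[
\nu^0=0,\qquad\nu^{t+1}=\nu^t+\one_{\{i_t\in I\}}d^t_{i_t}e_{i_t}-\sum_{i\in I}p_id_i^te_i.
\]
Then for every $z$ and $t$,
\[
\E f(z+\nu^t)\le f(z)+\frac12\sum_{s<t}\E\sum_{i\in I}p_i(d_i^s)^2.
\]
\end{lemma}
\begin{proof}
Let $v=\sum_{i\in I}p_id_i^te_i$ and $y=z+\nu^t-v$. By \eqref{eq:coord} at $y$,
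\[
\E_tf(z+\nu^{t+1})\le f(y)+\langle\nabla f(y),v\rangle+\frac12\sum_{i\in I}p_i(d_i^t)^2.
\]
By convexity, the first two terms sum to at most $f(y+v)=f(z+\nu^t)$. The claim follows by induction. \qed
\end{proof}

Let $\thr(\kappa)$ be the supremum of all $\theta$ such that $\Delta_k=O(k^{-\theta})$ for every problem with constant $\kappa$ and every choice of $p$ and $x^0$ with $R<\infty$. Let $\ths(\kappa)$ be the same supremum over smooth problems.

\begin{theorem}\label{thm:main}
The following hold for the method \eqref{eq:cd} when $R<\infty$.
\begin{enumerate}
\item[(i)] If $\kappa<2$, then $\Delta_k=o(1/k)$. If $\kappa=2$, then $\Delta_k=O(1/k)$, but there is a smooth problem on which $\Delta_k$ is not $o(1/k)$.
\item[(ii)] For every $\kappa>2$, we have $0<\thr(\kappa)\le\ths(\kappa)<1$.
\item[(iii)] As $\kappa\to\infty$,
\[
\ths(\kappa)=\frac{1+o(1)}{\log_2\kappa},\qquad\thr(\kappa)=\Theta(\kappa^{-1/3}).
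\]
\item[(iv)] With no assumption on $\kappa$, we have $\Delta_k\to0$ on every smooth problem. In contrast, for every $\eta\in(0,1)$ there is a nonnegativity-constrained problem on $\ell^1$ with $\Delta_k\ge(1-\eta)\Delta_0>0$ for all $k$.
\end{enumerate}
\end{theorem}

The upper bounds on $\Delta_k$ are Theorems~\ref{thm:conv}--\ref{thm:prox} in Sections~\ref{sec:smooth} and~\ref{sec:reg}. They also hold in finite dimensions, with constants independent of the dimension and of $p_{\min}$. The lower bounds are Theorems~\ref{thm:lowsmooth}--\ref{thm:lowprox} in Section~\ref{sec:tight}. In each example, $x^0$ differs from $\bar x$ in only finitely many coordinates, so the lasting error lies in coordinates that were initially correct. We do not determine the exponents exactly for a fixed $\kappa>2$.

\paragraph{Related Work.}
The analysis of \eqref{eq:cd} in weighted norms goes back to \cite{Nes,LuX}. Finitely many blocks, each a Hilbert space, are treated in \cite{CP,SV}, and \cite{SV} proves an $o(1/k)$ rate in that setting. Summability of the gaps for stochastic gradient descent with multiplicative noise is shown in \cite{SW}. Applied to \eqref{eq:cd}, these results require $p_{\min}>0$. Our proof for $\kappa<2$ adapts the weighted-distance argument of \cite{CP,LW}.

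The closest work without such a requirement concerns quadratics, for which \eqref{eq:cd} is a form of the randomized Kaczmarz method. Griebel and Oswald \cite{GO} allow infinitely many subspaces and obtain $O(1/k)$ under a condition like $R<\infty$, for a modified method that shrinks the whole iterate at each step. Berthier, Bach, and Gaillard \cite{BBG} give upper and lower rates for noiseless least squares in terms of the regularity of both the solution and the features. Their work already shows that a regular solution alone does not ensure a fast rate. The dimension-free Kaczmarz bounds of \cite{Evr,DD} control a residual, which in our setting is a weighted gradient norm rather than the objective gap. To our knowledge, the sharp threshold at $\kappa=2$, the two exponents in (iii), and the dichotomy in (iv) are new.

Lemma~\ref{lem:noise} is a martingale relative of Maurey's sampling argument \cite{Pis}. Studying an auxiliary sequence in place of the iterates is familiar from perturbed iterate analysis \cite{Man}.

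\section{Main Results for Smooth Problems}\label{sec:smooth}

In this section $\psi_i\equiv0$, so $d^t=-g^t$ and
\begin{equation}\label{eq:descent}
\frac12\E\sum_ip_i(g_i^t)^2\le\Delta_t-\Delta_{t+1}.
\end{equation}
We begin with a substitute for \eqref{eq:LW}.

\begin{lemma}\label{lem:sum}
For every $z$ and $k\ge1$,
\begin{equation}\label{eq:sum}
\sum_{t<k}\big(\Delta_t-f(z)\big)\le\sum_i\frac{(x_i^0-z_i)^2}{2p_i}+\frac12\sum_{t<k}\sum_i\min\{1,kp_i\}\,\E(g_i^t)^2.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:noise} with $I=\{i:kp_i<1\}$. Set $y^t=x^t-z-\nu^t$ and $V_t=\sum_i(y_i^t)^2/(2p_i)$. We may assume $V_0<\infty$. For $i\in I$ we have $y_i^{t+1}=y_i^t-p_ig_i^t$, and otherwise $y_i^{t+1}=y_i^t-\one_{\{i_t=i\}}g_i^t$. Hence
\[
\E_tV_{t+1}=V_t-\langle g^t,y^t\rangle+\frac12\sum_{i\notin I}(g_i^t)^2+\frac12\sum_{i\in I}p_i(g_i^t)^2.
\]
By convexity, $\langle g^t,y^t\rangle\ge f(x^t)-f(z+\nu^t)$. Take expectations, sum over $t<k$, and bound $\E f(z+\nu^t)$ by Lemma~\ref{lem:noise}. Each term $\frac12\E\sum_{i\in I}p_i(g_i^s)^2$ then occurs $k-s\le k$ times, which gives \eqref{eq:sum}. \qed
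\end{proof}

\subsection{Convergence without a Global Lipschitz Constant}

\begin{theorem}\label{thm:conv}
On every smooth problem, $f(x^k)$ converges to the optimal value in expectation and almost surely, even if $R=\infty$.
\end{theorem}
\begin{proof}
Let $b_i=\frac12p_i\sum_{t\ge0}\E(g_i^t)^2$. By \eqref{eq:descent}, $\sum_ib_i\le\Delta_0$. Let $z$ differ from $x^0$ in finitely many coordinates. Dividing \eqref{eq:sum} by $k$ gives
\[
\Delta_k\le f(z)+O(1/k)+\sum_i\min\Big\{\frac1{kp_i},1\Big\}b_i.
\]
The last sum tends to zero by dominated convergence. Such points $z$ are dense and $f$ is continuous, so $\Delta_k\to0$. Almost sure convergence follows because $f(x^k)$ is nonincreasing. \qed
\end{proof}

\subsection{The Rate with a Global Lipschitz Constant}

Given $\theta\in(0,1]$, call $k$ a \emph{record} if $(t+1)^\theta\Delta_t\le(k+1)^\theta\Delta_k$ for all $t\le k$. The next observation applies to regularized problems as well.

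\begin{lemma}\label{lem:record}
Let $C\ge1$. If $\Delta_k\le CR/(k+1)$ at every record $k\ge1$, then $\Delta_k\le R\,(C/(k+1))^\theta$ for all $k$.
\end{lemma}
\begin{proof}
At every record, including $k=0$, we have $\Delta_k\le R\min\{1,C/(k+1)\}\le R\,(C/(k+1))^\theta$. For any $k$, the maximum of $(t+1)^\theta\Delta_t$ over $t\le k$ is attained at a record. \qed
\end{proof}

\begin{theorem}\label{thm:smooth}
Consider a smooth problem with constant $\kappa$. Let $M>4\kappa$ and $\theta>0$ be such that $\eta\coloneqq2-M^\theta(1+4\kappa/M)>0$. Then
\[
\Delta_k\le R\left(\frac2{\eta(k+1)}\right)^\theta\quad\text{for all $k$.}
\]
In particular, $\ths(\kappa)\ge(1-o(1))/\log_2\kappa$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
Take $z=0$ in \eqref{eq:sum} and fix $j\le k$. We bound the $t$th term of the last sum by $\kappa\Delta_t$ for $t<j$, and by $k(\Delta_t-\Delta_{t+1})$ for $t\ge j$. This yields
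\begin{equation}\label{eq:split}
k\Delta_k\le R+\kappa\sum_{t<j}\Delta_t+k(\Delta_j-\Delta_k).
\end{equation}
Let $k\ge1$ be a record and $j=\lfloor(k+1)/M\rfloor$. Since $M>4$ and $M^\theta<2$, we have $\theta<1/2$. Therefore
\[
\Delta_j\le M^\theta\Delta_k,\qquad
\sum_{t<j}\Delta_t\le\frac{(k+1)^\theta j^{1-\theta}}{1-\theta}\Delta_k\le4kM^{\theta-1}\Delta_k.
\]
Now \eqref{eq:split} gives $\eta k\Delta_k\le R$, and Lemma~\ref{lem:record} applies with $C=2/\eta$. For the last claim, take $M=\kappa\log\kappa$ and note that every positive $\theta<\log\big(2/(1+4\kappa/M)\big)/\log M$ is admissible. \qed
\end{proof}

\section{Regularized Problems}\label{sec:reg}

The point $\nu^t$ need not lie in the domain of the regularizer, so Lemma~\ref{lem:sum} does not carry over. We first collect some one-step inequalities. Fix $x$ with $F(x)<\infty$, let $g=\nabla f(x)$, and let $d_i$ be the steps \eqref{eq:cd} at $x$. Define
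\begin{gather*}
h_i(v)\coloneqq-g_iv-\psi_i(x_i+v)+\psi_i(x_i),\\
\mu_i\coloneqq h_i(d_i)-\tfrac12d_i^2,\qquad\gamma_i\coloneqq h_i(-x_i)=g_ix_i+\psi_i(x_i).
\end{gather*}
The function $h_i$ is concave, $h_i(0)=0$, and $d_i$ maximizes $h_i(v)-v^2/2$. Thus $d_i$ is a supergradient of $h_i$ at $d_i$, that is,
\begin{equation}\label{eq:super}
h_i(v)\le\mu_i-\tfrac12d_i^2+d_iv\quad\text{for all $v$.}
\end{equation}
Setting $v=0$ and $v=-x_i$ gives
\begin{equation}\label{eq:onestep}
\mu_i\ge\tfrac12d_i^2,\qquad\tfrac12(x_i+d_i)^2-\tfrac12x_i^2\le\mu_i-\gamma_i.
\end{equation}
By \eqref{eq:coord}, $F(x+d_ie_i)\le F(x)-\mu_i$. We write
\[
D(x)\coloneqq\sum_ip_i\mu_i,\qquad D_t\coloneqq\E D(x^t)\le\Delta_t-\Delta_{t+1}.
\]

For a finite set $J$, let $Q_J(x)\coloneqq\sum_{i\in J}x_i^2/(2p_i)$ and $\Gamma_J(x)\coloneqq\sum_{i\in J}\gamma_i$. Summing \eqref{eq:onestep} over $J$ gives the distance inequality of \cite{LW}, restricted to $J$:
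\begin{equation}\label{eq:fejer}
\E_tQ_J(x^{t+1})\le Q_J(x^t)+\sum_{i\in J}\mu_i(x^t)-\Gamma_J(x^t).
\end{equation}
For $\lambda\in[0,1]$, concavity gives $\mu_i\ge h_i(-\lambda x_i)-\lambda^2x_i^2/2\ge\lambda\gamma_i-\lambda^2x_i^2/2$. Given $\tau>0$, the choice $\lambda=\tau/p_i$ shows that
\begin{equation}\label{eq:progress}
D(x)\ge\tau\Gamma_J(x)-\tau^2Q_J(x)\quad\text{for }J=\{i:p_i\ge\tau\}.
\end{equation}
Finally, suppose that the problem has constant $\kappa$. By \eqref{eq:smooth} and the convexity of $\psi_i$, moving finitely many coordinates simultaneously by $d_i/\kappa$ decreases $F$ by at least the sum of their $\mu_i/\kappa$. Since $F\ge0$,
\begin{equation}\label{eq:total}
\sum_i\mu_i\le\kappa F(x).
\end{equation}

\subsection{Short Steps}

\begin{theorem}\label{thm:short}
Consider \eqref{eq:F} with constant $\kappa\le2$ and $R<\infty$. Then $\Delta_k\le8R/k$ for $k\ge1$. If $\kappa<2$, then also $\sum_k\Delta_k\le2R/(2-\kappa)$ and $\Delta_k=o(1/k)$.
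\end{theorem}
\begin{proof}
By \eqref{eq:onestep} and the definition of $\mu_i$, a step in coordinate $i$ increases $\frac12x_i^2+\psi_i(x_i)$ by at most $-g_id_i-\frac12d_i^2-\gamma_i\le\frac12g_i^2-\gamma_i$. Hence
\[
\E_tR(x^{t+1})-R(x^t)\le\tfrac12\|g^t\|^2-\langle g^t,x^t\rangle-\sum_i\psi_i(x_i^t)\le-\Big(1-\frac\kappa2\Big)F(x^t).
\]
Telescoping proves the claims for $\kappa<2$, and shows that $\E R(x^t)\le R$ for $\kappa\le2$.

Let $J$ be as in \eqref{eq:progress}, let $I$ be its complement, and let $x_I$ be $x$ with the coordinates in $J$ set to zero. Convexity and \eqref{eq:smooth} give
\[
\Gamma_J(x)\ge F(x)-F(x_I)\ge F(x)-2\sum_{i\in I}\big(\tfrac12x_i^2+\psi_i(x_i)\big).
\]
Since $p_i<\tau$ on $I$, \eqref{eq:progress} yields $D(x)\ge\tau F(x)-2\tau^2R(x)$. If $\Delta_t>0$, taking expectations with $\tau=\Delta_t/(4R)$ gives $\Delta_t-\Delta_{t+1}\ge\Delta_t^2/(8R)$. Thus $1/\Delta_t$ grows by at least $1/(8R)$ per iteration. \qed
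\end{proof}

\subsection{Longer Steps}

In this subsection the problem has an arbitrary constant $\kappa$, and $R<\infty$.

\begin{theorem}\label{thm:prox}
With $\theta=10^{-4}\kappa^{-1/3}$, we have $\Delta_k\le2R\,(k+1)^{-\theta}$ for all $k$.
\end{theorem}

The proof uses two lemmas. The first says that the gradient changes slowly when progress is slow. The second says that, when the gradient changes slowly, the frequently sampled coordinates account for most of the gap. Write $G_{s,t}\coloneqq(\E\|g^t-g^s\|^2)^{1/2}$.

\begin{lemma}\label{lem:drift}
For $s\le t$, we have $G_{s,t}^2\le2\kappa(t-s)D_s$.
\end{lemma}
\begin{proof}
Let $v=x^t-x^s$, and form $h_i$ and $\mu_i$ at $x^s$. We have $v_i=\sum_ld_i^l$, where the sum runs over the times $l\in[s,t)$ with $i_l=i$. Summing over the same times,
\[
h_i(v_i)\le\sum_l\Big(\mu_i-\tfrac12(d_i^s)^2+d_i^sd_i^l\Big)\le\sum_l\Big(\mu_i+\tfrac12(d_i^l)^2\Big).
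\]
The first inequality is trivial if the sum is empty. Otherwise it follows from \eqref{eq:super} and $\mu_i\ge\frac12(d_i^s)^2$. Since $\sum_{l=s}^{t-1}\frac12(d^l_{i_l})^2\le F(x^s)-F(x^t)$, we obtain
\[
f(x^t)-f(x^s)-\langle g^s,v\rangle=F(x^t)-F(x^s)+\sum_ih_i(v_i)\le\sum_{l=s}^{t-1}\mu_{i_l}(x^s).
\]
The indices $i_l$ are independent of $x^s$, so the right side has expectation $(t-s)D_s$. Now apply \eqref{eq:smooth}. \qed
\end{proof}

\begin{lemma}\label{lem:gap}
For $\tau>0$, $J=\{i:p_i\ge\tau\}$, and every $t$,
\[
\E\Gamma_J(x^t)\ge\tfrac34\Delta_t-4\kappa\tau R-\sum_{s<t}\sqrt{2\tau D_s}\,G_{s,t}.
\]
\end{lemma}
\begin{proof}
Let $I$ be the complement of $J$, and let $\nu^t$ be as in Lemma~\ref{lem:noise}. The $i$th coordinate of $x^t-\nu^t$ is $x_i^t$ for $i\in J$, and $x_i^0+\sum_{s<t}p_id_i^s$ for $i\in I$. From $f(x^t)\le f(\nu^t)+\langle g^t,x^t-\nu^t\rangle$ we therefore get
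\[
F(x^t)\le\Gamma_J(x^t)+f(\nu^t)+\sum_{i\in I}\Big(g_i^tx_i^0+\psi_i(x_i^t)+\sum_{s<t}p_ig_i^td_i^s\Big).
\]
The first inequality in \eqref{eq:onestep} reads $\psi_i(x_i+d_i)-\psi_i(x_i)\le-g_id_i-d_i^2$, so
\[
\E\psi_i(x_i^t)\le\psi_i(x_i^0)-\sum_{s<t}p_i\,\E\big[g_i^sd_i^s+(d_i^s)^2\big].
\]
By Lemma~\ref{lem:noise}, the squared terms absorb $\E f(\nu^t)$. Thus
\[
\Delta_t\le\E\Gamma_J(x^t)+\E\sum_{i\in I}\big(g_i^tx_i^0+\psi_i(x_i^0)\big)+\sum_{s<t}\E\sum_{i\in I}p_i(g_i^t-g_i^s)d_i^s.
\]
Because $g_i^tx_i^0\le(g_i^t)^2/(8\kappa)+2\kappa(x_i^0)^2$ and $p_i<\tau$ on $I$, the middle term is at most $\Delta_t/4+4\kappa\tau R$. For the last term, use the Cauchy--Schwarz inequality with $p_i<\tau$ and $\E\sum_ip_i(d_i^s)^2\le2D_s$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:prox}]
Let $k\ge1$ be a record. Put $K=k+1$ and $\sigma_s=(s+1)/K$, so that $\Delta_s\le\sigma_s^{-\theta}\Delta_k$ for $s\le k$. Summation by parts gives
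\begin{equation}\label{eq:A}
\begin{split}
A\coloneqq\sum_{s<k}\sigma_s^{1/4}D_s&\le\sum_{s<k}\big(\sigma_s^{1/4}-\sigma_{s-1}^{1/4}\big)(\Delta_s-\Delta_k)\\
&\le\Delta_k\int_0^1(\sigma^{-\theta}-1)\,d(\sigma^{1/4})=\frac{4\theta\Delta_k}{1-4\theta}\le8\theta\Delta_k.
\end{split}
\end{equation}
Set $\tau=200\theta/K$ and $J=\{i:p_i\ge\tau\}$. Suppose for contradiction that $\Delta_k>32\kappa\tau R$.

We first bound $G_{s,t}$ for $s<t\le k$ through an intermediate time $r$. Let $m=\lceil K\sigma_s^{1/2}\rceil$, so that $s<m\le2K\sigma_s^{1/2}$. If $t<2m$, take $r=t$. Otherwise let $r$ minimize $D_r$ over $m\le r<2m$. These $m$ indices have weights at least $\sigma_s^{1/8}$ in $A$, so $K\sigma_s^{5/8}D_r\le A$. In both cases,
\[
r-s\le4K\sigma_s^{1/2},\qquad(t-r)D_r\le A\sigma_s^{-5/8}.
\]
By Lemma~\ref{lem:drift},
\[
G_{s,t}\le G_{s,r}+G_{r,t}\le\sqrt{2\kappa}\Big(2\sigma_s^{1/4}\sqrt{KD_s}+\sigma_s^{-5/16}\sqrt A\Big).
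\]
The Cauchy--Schwarz inequality gives $\sum_{s<k}\sigma_s^{-5/16}\sqrt{D_s}\le(A\sum_{s<k}\sigma_s^{-7/8})^{1/2}\le\sqrt{8KA}$. Hence
\[
\sum_{s<t}\sqrt{2\tau D_s}\,G_{s,t}\le10\sqrt{\kappa\tau K}\,A\le80\sqrt{200\kappa\theta^3}\,\Delta_k\le\frac{\Delta_k}8.
\]
Lemma~\ref{lem:gap} now shows that
\begin{equation}\label{eq:Gammabig}
\E\Gamma_J(x^t)\ge\Delta_k/2\quad\text{for all }t\le k.
\end{equation}

Next, \eqref{eq:fejer}, \eqref{eq:total}, and \eqref{eq:Gammabig} imply, for $t\le k$,
\[
\tau\E Q_J(x^t)\le\tau R+\sum_{s<k}\min\{D_s,\kappa\tau\Delta_s\}.
\]
The terms with $\sigma_s>1/\kappa$ sum to at most $\kappa^{1/4}A\le8\kappa^{1/4}\theta\Delta_k$. Since $\Delta_s\le\sigma_s^{-1/8}\Delta_k$, the others sum to at most
\[
\kappa\tau K\Delta_k\int_0^{1/\kappa}\sigma^{-1/8}\,d\sigma\le230\kappa^{1/8}\theta\Delta_k.
\]
Together with $\tau R\le\Delta_k/32$, this gives $\tau\E Q_J(x^t)\le\Delta_k/4$.

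By \eqref{eq:progress} and \eqref{eq:Gammabig}, $D_t\ge\tau\Delta_k/4$ for all $t<k$. As $\sum_{s<k}\sigma_s^{1/4}\ge\sum_{s<k}\sigma_s=k/2\ge K/4$, we get $A\ge\tau K\Delta_k/16>8\theta\Delta_k$. This contradicts \eqref{eq:A}.

Therefore $\Delta_k\le32\kappa\tau R\le\kappa R/K$ at every record $k\ge1$. Lemma~\ref{lem:record} and the bound $\kappa^\theta\le2$ finish the proof. \qed
\end{proof}

\section{Tightness of the Estimates}\label{sec:tight}

In our examples the coordinates are grouped into finite \emph{levels} $j=0,1,\dotsc$. Each coordinate of level $j$ is sampled with probability $\pi_j$, and $\pi_j$ decreases with $j$. We write $x_{[j]}$ for the part of $x$ in level $j$, and $S_j(x)$ for the sum of its entries. The starting point is supported on level $0$, so $R<\infty$. The objectives are designed so that the method passes its error from each level to the next.

\subsection{Smooth Problems}

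Let every level have $N$ coordinates. Choose nonincreasing $\alpha_j\in(0,1)$ and $0<\beta_j\le1-\alpha_j$, and define
\begin{gather*}
f(x)\coloneqq\sum_{j\ge0}\varphi_j\big(x_{[j]},\beta_jS_{j+1}(x)\big),\\
\varphi_j(y,c)\coloneqq\min_{\alpha_j\|y'\|\le c'}\ \frac{\alpha_j}2\|y-y'\|^2+\frac{(c-c')^2}{2(1-\alpha_j)}.
\end{gather*}
Each $\varphi_j$ is half the squared distance to a closed convex cone in a weighted Euclidean norm. It is therefore convex, with a $1$-Lipschitz gradient in that norm. Summing over $j$, we find that $f\ge f(0)=0$ is convex and differentiable on $\ell^2$, with
\[
f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le\frac12\sum_j\Big(\alpha_j\|v_{[j]}\|^2+\frac{\beta_j^2S_{j+1}(v)^2}{1-\alpha_j}\Big).
\]
Hence \eqref{eq:coord} holds, and $\nabla f$ has Lipschitz constant at most
\begin{equation}\label{eq:kappaex}
\sup_j\Big(\alpha_j+\frac{N\beta_j^2}{1-\alpha_j}\Big)\le N.
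\end{equation}

Suppose that $c\ge0$ and $w\coloneqq\alpha_j\|y\|-c>0$. The feasible point $y'=y-wy/\|y\|$, $c'=c+(1-\alpha_j)w$ has cost $w^2/2$. It is optimal by the Cauchy--Schwarz inequality, because every feasible point satisfies $w\le\alpha_j\|y-y'\|+|c-c'|$. Thus $\varphi_j=w^2/2$ and $\nabla\varphi_j=(\alpha_jwy/\|y\|,-w)$. Both vanish if $w\le0$.

For $x\ge0$, put $w_j=(\alpha_j\|x_{[j]}\|-\beta_jS_{j+1}(x))_+$. By the gradient formula, a step in a coordinate $i$ of level $j$ replaces $x_i$ by a number that is at least
\begin{equation}\label{eq:update}
(1-\alpha_j^2)x_i+\beta_{j-1}w_{j-1},
\end{equation}
where the last term is absent for $j=0$. We let $x^0$ be a unit coordinate vector in level $0$. All iterates are then nonnegative.

\begin{lemma}\label{lem:cascade}
For an integer $1\le n\le N$, let
\begin{gather*}
q_j\coloneqq2n\alpha_j^2\pi_j+N\sum_{l>j}\pi_l,\\
\rho_j\coloneqq\alpha_j^2\,\frac{1-(1-\beta_j^2)^{2n}}{2-\beta_j^2}\left(\frac{(N-n+1)\pi_{j+1}}{q_j}\right)^n.
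\end{gather*}
Then $\Delta_k\ge\frac12\alpha_j^2(1-kq_j)\prod_{l<j}\rho_l$ for all $j$ and $k$.
\end{lemma}
\begin{proof}
We divide the run into stages. Stage $j$ starts at a stopping time $T_j$ at which no level above $j$ has been sampled, and at most $n$ coordinates of level $j$ are marked. Let $a_j$ be the norm of $x^{T_j}$ restricted to the marked coordinates. Initially $T_0=0$, the nonzero coordinate of $x^0$ is marked, and $a_0=1$. Stage $j$ ends after $n$ draws from the levels above $j$. It succeeds if these are distinct coordinates of level $j+1$, and they become the new marked set. After a failure, we set all later $a_l$ to zero.

Consider a successful stage $j$, and drop the subscript from $\alpha_j$ and $\beta_j$. Let $Z$ count the draws of marked coordinates of level $j$ during the stage. By \eqref{eq:update}, throughout the stage
\[
\alpha\|x_{[j]}\|\ge b_0\coloneqq\alpha(1-\alpha^2)^Za_j.
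\]
Let $v_1,\dots,v_n$ be the values given to the new coordinates, and put $b_l=(b_{l-1}-\beta v_l)_+$. Then $w_j\ge b_{l-1}$ when $v_l$ is assigned, so $v_l\ge\beta b_{l-1}$. Consequently
\[
b_l\le(1-\beta^2)b_{l-1},\qquad b_{l-1}^2-b_l^2\le(2-\beta^2)v_l^2.
\]
For the second inequality, the left side equals $2\beta b_{l-1}v_l-\beta^2v_l^2$ if $b_l>0$, and is at most $\beta^2v_l^2$ otherwise. Summing over $l$ gives
\begin{equation}\label{eq:transfer}
a_{j+1}^2=\sum_lv_l^2\ge\alpha^2\,\frac{1-(1-\beta^2)^{2n}}{2-\beta^2}\,(1-\alpha^2)^{2Z}a_j^2.
\end{equation}

Now condition on the history up to $T_j$. Give a draw weight $0$ if it is above level $j$, weight $(1-\alpha^2)^2$ if it is a marked coordinate of level $j$, and weight $1$ otherwise. The mean weight $\lambda\in[0,1)$ satisfies $1-\lambda\le q_j$. Summing a geometric series for each of the $n$ waiting periods, we obtain
\[
\E\big[(1-\alpha^2)^{2Z}\one_{\{\text{success}\}}\big]=\prod_{l=0}^{n-1}\frac{(N-l)\pi_{j+1}}{1-\lambda}.
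\]
With \eqref{eq:transfer}, this gives $\E a_{j+1}^2\ge\rho_j\E a_j^2$.

Finally, $f(x^k)\ge f(x^{T_j+k})$. The latter is at least $\frac12\alpha^2a_j^2$ times the product of the weights of the $k$ draws following $T_j$. That product has conditional mean $\lambda^k\ge1-kq_j$. \qed
\end{proof}

\begin{theorem}\label{thm:lowsmooth}
There is a smooth problem with constant $2$ and $R<\infty$ on which $\limsup_kk\Delta_k>0$. Moreover, $\ths(\kappa)<1$ for every $\kappa>2$, and $\ths(\kappa)\le(1+o(1))/\log_2\kappa$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
For the first claim, take $N=2$, $n=1$, $\alpha_j=2^{-j-1}$, $\beta_j=1-\alpha_j$, and $\pi_j$ proportional to $4^{-j^2}$. By \eqref{eq:kappaex}, the problem has constant $2$. We have $q_j=2\alpha_j^2\pi_j(1+\eta_j)$ with $0\le\eta_j\le2\cdot4^{-j}$, and so
\[
\rho_j=\frac{(1-\alpha_j)^2}{1+\eta_j}\cdot\frac{\pi_{j+1}}{\pi_j}.
\]
Thus $\prod_{l<j}\rho_l\ge c\pi_j$ for some $c>0$ and all $j$. Along $k_j=\lfloor1/(2q_j)\rfloor$, Lemma~\ref{lem:cascade} gives $\liminf_jk_j\Delta_{k_j}\ge c/16$.

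For the other claims, take $\alpha_j\equiv\alpha$, $\beta_j\equiv\beta$, and $\pi_j$ proportional to $M^{-j}$ with $M>1$. Then $q_j=q_0M^{-j}$ and
\[
\rho_j\equiv\rho=\alpha^2\,\frac{1-(1-\beta^2)^{2n}}{2-\beta^2}\left(\frac{N-n+1}{2n\alpha^2M+NM/(M-1)}\right)^n<1.
\]
Applying Lemma~\ref{lem:cascade} with the least $j$ such that $kq_j\le1/2$, we get, for some $c>0$,
\begin{equation}\label{eq:power}
\Delta_k\ge c\,k^{-\log(1/\rho)/\log M}\quad\text{for all }k\ge1.
\end{equation}

Given $\kappa>2$, take $N=3$ and $n=1$. Choose $\beta$ with $2<3\beta^2<\min\{3,\kappa\}$, and then $\alpha\le1-\beta$ so small that the supremum in \eqref{eq:kappaex} is at most $\kappa$. As $M\to\infty$, we have $M\rho\to3\beta^2/2>1$. The exponent in \eqref{eq:power} is therefore less than $1$ for large $M$.

For large $\kappa$, fix $\beta$ and $n$, and take $\alpha=1-\beta$, $N=\lfloor\kappa\rfloor$, and $M=N/\log N$. As $\kappa\to\infty$,
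\[
\frac{\log M}{\log\kappa}\to1,\qquad\rho\to(1-\beta)^2\,\frac{1-(1-\beta^2)^{2n}}{2-\beta^2}.
\]
The last limit tends to $1/2$ as $n\to\infty$ and then $\beta\to0$. Hence $\limsup_{\kappa\to\infty}\ths(\kappa)\log\kappa\le\log2$. \qed
\end{proof}

\subsection{Problems with Nonnegativity Constraints}

Now let each $\psi_i$ be the indicator function of $[0,\infty)$. The sum over a level can be raised through any of its coordinates, but lowered only through those that are positive. We use this asymmetry to pass almost all of the error to the next level.

Let level $j$ have $N_j$ coordinates, choose $\epsilon_j\in(0,1/3]$, and define
\begin{gather*}
u_j(x)\coloneqq\sqrt{\epsilon_j/2}\;S_j(x),\qquad z_j(x)\coloneqq u_j(x)-\epsilon_ju_{j+1}(x),\\
f(x)\coloneqq\max_{w\ge0}\ \sum_jw_jz_j(x)-\frac12\Big(\sum_jw_j\Big)^2-\frac12\sum_j\epsilon_jw_j^2,
\end{gather*}
where $w$ is finitely supported. We work on $\ell^1$, or on $\ell^2$ if $N_j$ and $\epsilon_j$ are constant. In either case $z_j\to0$, so the equation $W=\sum_j(z_j-W)_+/\epsilon_j$ has a unique solution $W=W(x)\ge0$, with finitely many nonzero terms. The optimality conditions show that the maximizer and the value are given by
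\begin{equation}\label{eq:w}
\epsilon_jw_j=(z_j-W)_+,\qquad W=\sum_jw_j,\qquad f=\frac12W^2+\frac12\sum_j\epsilon_jw_j^2.
\end{equation}
Replacing $w$ by any $w'\ge0$ lowers the maximand by at least $\frac12\sum_j\epsilon_j(w_j'-w_j)^2$. It follows that
\[
0\le f(x+v)-f(x)-\sum_jw_jz_j(v)\le\frac12\sum_j\frac{z_j(v)^2}{\epsilon_j}.
\]
The right side is at most $1/2$ for a unit coordinate vector, and hence at most $\frac12\|v\|_1^2$ in general. If $N_j\equiv N$ and $\epsilon_j\equiv\epsilon$, it is at most $\frac14(1+\epsilon)^2N\|v\|^2\le\frac N2\|v\|^2$. Thus $f\ge f(0)=0$ is convex and differentiable, it satisfies \eqref{eq:coord}, and in the latter case the problem has constant $N$. Every coordinate of level $j$ has partial derivative
\begin{equation}\label{eq:partial}
\sqrt{\epsilon_j/2}\,(w_j-\epsilon_{j-1}w_{j-1}),
\end{equation}
where the last term is absent for $j=0$.

Let $x^0$ be a positive constant on level $0$ and zero elsewhere. At each iterate, \eqref{eq:w} gives $u_j\le(1+\epsilon_j)W+\epsilon_ju_{j+1}$. Applying this to the largest $u_j$ shows that $\max_ju_j\le2W$, and therefore
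\begin{equation}\label{eq:u}
0\le u_j\le(1+3\epsilon_j)W\le2W,\qquad u_j^2\le8f.
\end{equation}
A step can at worst reset one coordinate to zero, so $\E_tu_j(x^{t+1})\ge(1-\pi_j)u_j(x^t)$. By Jensen's inequality,
\begin{equation}\label{eq:slow}
\E_tu_j(x^{t+1})^2\ge(1-\pi_j)^2u_j(x^t)^2.
\end{equation}

Let $T_j$ be the first time at which $w_j>0$, so that $T_0=0$. By \eqref{eq:partial}, level $j+1$ is zero up to and including time $T_j$. Since $w_{j+1}>0$ requires $u_{j+1}>0$, we have $T_{j+1}>T_j$ whenever $T_j$ is finite. We call $[T_j,T_{j+1})$ \emph{stage $j$}, and interpret $x^{T_j}$ as $0$ if $T_j=\infty$. Write $Q_j$ and $\Gamma_j$ for $Q_J$ and $\Gamma_J$ when $J$ consists of the levels below $j$, and set
\begin{gather*}
H_j\coloneqq\E f(x^{T_j}),\qquad\delta_j\coloneqq H_j-H_{j+1},\\
a_j\coloneqq\E W(x^{T_j})^2,\qquad B_j\coloneqq\E\sum_{T_j\le t<T_{j+1}}W(x^t)^2.
\end{gather*}

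\begin{lemma}\label{lem:stage}
Let $b_j\coloneqq2/\pi_{j-1}+4/(N_{j+1}\pi_{j+1}\epsilon_{j+1}\epsilon_j^2)$, with the first term absent for $j=0$. Almost surely, $x^t\to0$ if stage $j$ starts and never ends. Moreover,
\begin{align}
B_j&\le2\E Q_j(x^{T_j})-2\E Q_j(x^{T_{j+1}})+b_j\delta_j,\label{eq:B}\\
a_{j+1}&\ge(1-6\epsilon_j)a_j-8\pi_jB_j.\label{eq:a}
\end{align}
\end{lemma}
\begin{proof}
During stage $j$ we have $w_l=0$ for $l>j$. By \eqref{eq:partial} and \eqref{eq:w},
\[
\Gamma_j=\sum_{l<j}(w_l-\epsilon_{l-1}w_{l-1})u_l\ge\sum_{l<j}w_lz_l\ge W(W-w_j).
\]
Hence $W^2\le2\Gamma_j+w_j^2$. The partial derivatives in level $j+1$ are nonpositive, so each of its coordinates has $\mu_i=\epsilon_{j+1}\epsilon_j^2w_j^2/4$. Thus $D(x^t)\ge N_{j+1}\pi_{j+1}\epsilon_{j+1}\epsilon_j^2w_j^2/4$. The sum of the $\mu_i$ over the levels below $j$ is at most $D(x^t)/\pi_{j-1}$. Combining these facts with \eqref{eq:fejer} gives, during stage $j$,
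\[
W(x^t)^2\le\Phi(x^t)-\E_t\Phi(x^{t+1}),\qquad\Phi\coloneqq2Q_j+b_jf.
\]
In this stage only levels $0,\dots,j+1$ can be nonzero, and they are bounded by \eqref{eq:u}. So $\Phi$ is bounded and $B_j<\infty$. If the stage never ends, then almost surely $W(x^t)\to0$, and $x^t\to0$ by \eqref{eq:u}. Optional stopping and bounded convergence now give \eqref{eq:B}.

In the same way, \eqref{eq:slow} and \eqref{eq:u} give
\[
\E u_j(x^{T_{j+1}})^2\ge\E u_j(x^{T_j})^2-8\pi_jB_j.
\]
At time $T_j$ we have $u_j\ge z_j>W$, so $\E u_j(x^{T_j})^2\ge a_j$. By \eqref{eq:u}, the left side is at most $(1+3\epsilon_j)^2a_{j+1}$. This proves \eqref{eq:a}. \qed
\end{proof}

\begin{theorem}\label{thm:stall}
For every $\eta\in(0,1)$, the parameters can be chosen so that $\Delta_k\ge(1-\eta)\Delta_0>0$ for all $k$.
\end{theorem}
\begin{proof}
Fix $\epsilon_j$ with $\sum_j\epsilon_j\le\eta/8$, and let $\pi_j=2^{-j-1}/N_j$. By \eqref{eq:u}, $Q_j\le8\Delta_0\sum_{l<j}1/(\epsilon_l\pi_l)$ along the iterates. Hence \eqref{eq:B} bounds $B_j/\Delta_0$ by a number that depends on $N_0,\dots,N_{j-1}$ but not on $N_j,N_{j+1},\dotsc$. We can therefore choose increasing $N_j$ successively so that $8\pi_jB_j\le\epsilon_j\Delta_0$.

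Since $a_j\le2\Delta_0$, \eqref{eq:a} gives $a_{j+1}\ge a_j-13\epsilon_j\Delta_0$. Also $a_0=2\Delta_0/(1+\epsilon_0)$. As $T_k\ge k$, we conclude that
\[
\Delta_k\ge H_k\ge\frac{a_k}2\ge\Big(1-8\sum_j\epsilon_j\Big)\Delta_0.\tag*{\qed}
\]
\end{proof}

\begin{theorem}\label{thm:lowprox}
There is an absolute constant $C$ such that, for all sufficiently large $\kappa$, some nonnegativity-constrained problem with constant $\kappa$ and $R<\infty$ satisfies
\[
\Delta_k\ge\frac{\Delta_0}{32}\,k^{-C\kappa^{-1/3}}>0\quad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
Take $M=200$, $N_j\equiv N=\lfloor\kappa\rfloor$, $\pi_j=\pi_0M^{-j}$, and $\epsilon_j\equiv\epsilon=(2M^2/N)^{1/3}$. Let $\kappa$ be so large that $\epsilon\le1/60$. Then $\pi_jb_j\le4/M$, and \eqref{eq:w} gives $a_j\le2H_j\le(1+\epsilon)a_j$. Set $V_j\coloneqq\pi_j\E Q_j(x^{T_j})$. By \eqref{eq:a} and \eqref{eq:B},
\[
\delta_j\le7\epsilon H_j+4\pi_jB_j\le7\epsilon H_j+8V_j+16\delta_j/M,
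\]
and so
\begin{equation}\label{eq:delta}
\delta_j\le14\epsilon H_j+16V_j.
\end{equation}

To control $V_j$, write $y=x_{[j]}$ and let $\bar y$ be the mean of its entries. By \eqref{eq:u} and $N\epsilon^2\ge8$,
\[
\tfrac12\|y\|^2=\tfrac12\sum_i(y_i-\bar y)^2+\frac{u_j^2}{\epsilon N}\le\tfrac12\sum_i(y_i-\bar y)^2+\epsilon f.
\]
All coordinates of level $j$ share one partial derivative $g$. Their steps $d_i=\max\{-y_i,-g\}$ are thus nonincreasing in $y_i$, which implies $\sum_i(y_i-\bar y)d_i\le0$. One iteration therefore increases $\frac12\sum_i(y_i-\bar y)^2$ by at most $\frac12\pi_j\sum_id_i^2\le D(x)$ in expectation. This sum of squares is zero at time $T_{j-1}$, or at time $0$ if $j=0$. Summing over stages $j-1$ and $j$, with $\delta_{-1}=0$, we get
\[
\tfrac12\E\big\|x_{[j]}^{T_{j+1}}\big\|^2\le\delta_{j-1}+\delta_j+\epsilon H_{j+1}.
\]
Since $B_j\ge0$, \eqref{eq:B} also gives $\pi_j\E Q_j(x^{T_{j+1}})\le V_j+2\delta_j/M$. Adding the last two bounds yields
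\begin{equation}\label{eq:V}
MV_{j+1}\le V_j+(1+2/M)\delta_j+\delta_{j-1}+\epsilon H_{j+1}.
\end{equation}

We claim that $V_j\le\epsilon H_j$ for all $j$. This holds for $j=0$, since $V_0=0$. If it holds up to $j$, then \eqref{eq:delta} gives $\delta_l\le30\epsilon H_l\le H_l/2$, and so $H_l\le2H_{l+1}$, for all $l\le j$. By \eqref{eq:V},
\[
MV_{j+1}\le(2+61+120+1)\,\epsilon H_{j+1}\le M\epsilon H_{j+1}.
\]
This proves the claim, and with it $H_j\ge(1-30\epsilon)^j\Delta_0$.

Given $k\ge1$, let $j=\lceil\log_Mk\rceil$, so that $k\pi_j\le\pi_0\le1/4$. Applying \eqref{eq:slow} for $k$ steps from time $T_j$ gives $\E u_j(x^{T_j+k})^2\ge(1-2k\pi_j)a_j\ge a_j/2$. By monotonicity of $f(x^t)$ and \eqref{eq:u},
\[
\Delta_k\ge\frac{a_j}{16}\ge\frac{H_j}{16}\ge\frac{\Delta_0}{32}(1-30\epsilon)^{\log_Mk}\ge\frac{\Delta_0}{32}\,k^{-12\epsilon}.
\]
Since $\epsilon=O(\kappa^{-1/3})$, the result follows. \qed
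\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Part (i) follows from Theorems~\ref{thm:short} and~\ref{thm:lowsmooth}, and part (ii) from Theorems~\ref{thm:prox} and~\ref{thm:lowsmooth}. Part (iii) follows from Theorems~\ref{thm:smooth}, \ref{thm:prox}, \ref{thm:lowsmooth}, and~\ref{thm:lowprox}, and part (iv) from Theorems~\ref{thm:conv} and~\ref{thm:stall}.

\end{document}
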